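# The Optimal Escape Density of Full and Random Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the square escape problem (SEP), each of $n$ grid points is joined to the boundary by a horizontal or vertical segment. The goal is to minimize the density, the largest number of segments through one point. The problem is NP-hard. We ask what its optimum is when the grid is full or filled at random.

For the full $w\times h$ grid with $w,h\ge2$, we prove that the optimum is exactly
$$\left\lceil \frac{w+h-1-\sqrt{(w-1)^2+(h-1)^2-1}}{2}\right\rceil .$$
If each point of an $m\times m$ grid is present independently with probability $p$, the optimum is $(1-1/\sqrt2)\,pm\pm O(1+\sqrt p\log m)$ with probability tending to $1$. The error is therefore an absolute constant for all $p\le1/\log^2m$.

We also give a polynomial-time algorithm with density at most $\mathrm{OPT}+1$ on every SEP instance, even with repeated points. This additive error is optimal unless P = NP.

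**Keywords:** Rectangle escape problem, Network flow, Random instances, Approximation algorithm

## 1. Introduction

Escape routing connects the pins of a chip to its boundary. Every wire ends at the boundary, so one might expect the congestion there to determine the congestion everywhere. We test this expectation on full and random arrays of pins. The underlying problems are the following.

- In the *rectangle escape problem* (REP), each of $n$ axis-aligned rectangles is extended left, right, up or down to a bounding box. The *density* is the largest number of extended rectangles with a common point. Its minimum is denoted by $\mathrm{OPT}$.
- In the *square escape problem* (SEP), the rectangles are points of a grid. An instance is *disjoint* if no point is repeated.

Ma et al. [2] introduced REP and gave a $4$-approximation. Basu Roy et al. [4] proved that deciding $\mathrm{OPT}\le2$ is NP-hard for SEP. Recent work treats restricted directions and parameterized complexity [5, 6].

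Aghamolaei and Ghodsi [1] defined the *boundary density* $k_B$, which counts congestion only on the bounding box, and minimized it by bipartite matching. Their Lemma 5 states that $k_B\ge\mathrm{OPT}-1$ for disjoint SEP. This would put the optimum of the full $m\times m$ grid at about $m/4$.

We ask for the true optimum of full and random grids, and for the location of their bottleneck. We know of no earlier answer for straight escape paths.

### 1.1. Contributions

The bottleneck is an octagon inside the grid, and the constant is $1-1/\sqrt2\approx0.293$.

On the full $w\times h$ grid, straight paths meet the octagon bound exactly (Theorem 2). Allowing bends therefore does not lower the density of a full grid. The formula also refutes Lemma 5 of [1] and the ratio $1+1/(\mathrm{OPT}-1)$ derived from it (Corollary 1).

Our main result is that the same constant governs random subsets of the square grid (Theorem 3). For $p\le1/\log^2m$ the additive error is constant, although the number of points in a row fluctuates by about $\sqrt{pm}$.

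For arbitrary SEP instances, we obtain density $\mathrm{OPT}+1$ by rounding a linear program (Theorem 1). Table 1 summarizes the results.

| Input | Result | Reference |
|---|---|---|
| REP | $4$-approximation | [2] |
| REP, $\mathrm{OPT}=\Omega(\epsilon^{-2}\log n)$ | $(1+\epsilon)$-approximation | [3, 1] |
| SEP | NP-hard for density $2$ | [4] |
| SEP | density at most $\mathrm{OPT}+1$ | Theorem 1 |
| Full $w\times h$ grid | exact optimum | Theorem 2 |
| Random subset of the $m\times m$ grid | $(1-1/\sqrt2)pm\pm O(1+\sqrt p\log m)$, with high probability | Theorem 3 |

*Table 1: Results on REP and SEP.*

## 2. Preliminaries

### 2.1. The Linear Program for SEP

We call grid positions *cells* and input positions *points*. The bounding box strictly encloses the grid. The escape path of a point consists of its own cell and all later cells in the chosen direction. We write $x_+=\max(x,0)$.

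A *fractional solution* splits each point into four nonnegative masses of total $1$, one for each direction. Let $\ell_\alpha(z)$ be the mass of the paths of direction $\alpha$ that contain the cell $z$. The *load* of $z$ is $\sum_\alpha\ell_\alpha(z)$, and it is the sum of a horizontal and a vertical load. Minimizing the maximum load is the linear program of [2]. Its value is $\mathrm{OPT}_f\le\mathrm{OPT}$.

### 2.2. Flows and Cuts

If paths may bend, escape routing is a flow problem. Wang, Shi and Cheng [7] use a flow model to analyze bottlenecks of pin arrays. Strang [8] developed the continuous max-flow min-cut theory, where optimal cuts of a square remove its corners in a way that depends on the norm. Our octagon is a discrete cut of this kind, and we claim no novelty for it. The work lies in matching it with straight paths, to which the max-flow min-cut theorem does not directly apply.

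We use flow integrality: a network with integer lower and upper bounds that has a feasible flow has an integral one, which can be found in polynomial time. Rounding partial sums in this way is a standard technique; see Knuth [9].

### 2.3. Random Inputs

Suppose each cell holds a point independently with probability $p$. For a set $S$ of cells, let $X(S)$ be its number of points, and let $\xi(S)=X(S)-p|S|$. We use two forms of the Chernoff bound [12]:
$$\Pr[X(S)\ge\tau]\le(ep|S|/\tau)^\tau\quad\text{for }\tau\ge p|S|, \tag{1}$$
$$\mathbb E\,e^{\lambda(\xi(S)-\xi(S'))}\le e^{\lambda^2p\,|S\triangle S'|}\quad\text{for }0\le\lambda\le1. \tag{2}$$
We also use a consequence of the Efron–Stein inequality [12]. If a function of $u$ cells changes by at most $1$ when one cell changes, its variance is at most $pu$. "With high probability" means with probability tending to $1$ as $m\to\infty$, uniformly in $p$.

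Sanders, Egner and Korst [10] used a cut condition to show that jobs with two random choices can be balanced to within an additive constant. This is analogous to balancing the boundary density. Our proof also starts from a cut condition, but it must control every prefix of every row and column.

## 3. An Additive Approximation Algorithm for SEP

The algorithm first ensures that no cell is entered from two opposite sides. It then rounds all directional loads at once.

**Algorithm 1: Approximate SEP within one**

1. Delete the empty rows and columns, and solve the linear program.
2. In each row, keep the horizontal mass of each point and the total leftward mass. Reassign the leftward mass to the leftmost points, breaking ties arbitrarily.
3. Do the same in each column, with the downward mass and the lowest points.
4. Round the solution by Lemma 1.

**Lemma 1.** *Any fractional solution can be rounded in polynomial time to an integral one in which every $\ell_\alpha(z)$ is replaced by its floor or its ceiling.*

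*Proof.* Create a node $(z,\alpha)$ for each cell and direction. Its only outgoing arc leads to $(z',\alpha)$, where $z'$ is the next cell in direction $\alpha$, or to the sink if there is no next cell. This arc has bounds $\lfloor\ell_\alpha(z)\rfloor$ and $\lceil\ell_\alpha(z)\rceil$. Each point at $z$ supplies one unit and has arcs to the four nodes $(z,\alpha)$.

The fractional solution is a feasible flow. An integral feasible flow chooses one direction for each point. ∎

**Theorem 1.** *On every SEP instance, Algorithm 1 runs in polynomial time and has density at most $\lceil\mathrm{OPT}_f\rceil+1\le\mathrm{OPT}+1$.*

*Proof.* Deleting empty lines does not change the density of any solution, and it leaves at most $n^2$ cells. So the running time is polynomial.

Fix a cell $z$. Let $\Lambda$ be the total leftward mass of its row. Let $S$ be the horizontal mass of the points strictly to its left, and $Z$ that of the points at $z$. The mass entering $z$ from the left is at least $(S-\Lambda)_+$, and the mass entering from the right is at least $(\Lambda-S-Z)_+$.

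After step 2, both bounds hold with equality, and at most one is positive. The same holds for columns after step 3. Hence the load of $z$ is $\mu+u+v\le\mathrm{OPT}_f$, where $\mu$ counts the points at $z$, and each of $u,v$ is zero or one directional load of a neighboring cell.

Zero loads stay zero in step 4. The final load is therefore at most $\mu+\lceil u\rceil+\lceil v\rceil\le\lceil\mathrm{OPT}_f\rceil+1$. ∎

For $\mathrm{OPT}\ge2$ the ratio is at most $3/2$. By the hardness result of [4], neither this ratio nor the additive error can be reduced unless P = NP.

## 4. An Exact Solution of SEP on the Full Grid

Consider the full grid with $w$ columns and $h$ rows. Fix an integer $k\ge1$, and put
$$P=w-2k,\qquad Q=h-2k.$$
If $Q\le0$, sending half of each column up and half down gives density at most $k$. The case $P\le0$ is symmetric. For $P,Q\ge1$, we show that density $k$ is achievable exactly when
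$$PQ\le2k(k-1). \tag{3}$$

For a cell, let $i\ge0$ be its distance from the nearer of the first and last columns. Let $j\ge0$ be its distance from the nearer of the first and last rows.

### 4.1. The Octagon Bound

Let $O$ be the set of cells with $i+j\ge k-1$. Let $\Gamma$ consist of the cells of $O$ with $i+j=k-1$, or $i=0$, or $j=0$.

**Lemma 2.** *Let $P,Q\ge1$. Every grid path from $O$ to the boundary meets $\Gamma$, and*
$$|\Gamma|=4k+2P+2Q,\qquad |O|=k|\Gamma|+PQ-2k(k-1).$$
*Hence (3) is necessary for density $k$, even if paths may bend.*

*Proof.* One step changes $i+j$ by at most $1$, so a path can leave $O$ only from $\Gamma$. The set $\Gamma$ has $k$ cells near each corner and $2P+2Q$ further cells on the sides. Each corner has $k(k-1)/2$ cells outside $O$, so $|O|=(P+2k)(Q+2k)-2k(k-1)$. Density $k$ requires $|O|\le k|\Gamma|$. ∎

### 4.2. Routing with Straight Paths

In both constructions, horizontal paths point away from the vertical midline of the grid, and vertical paths point away from the horizontal midline. Fractional mass on a midline is split equally between the two sides. Note that (3) and $P,Q\ge1$ imply $k\ge2$.

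**Lemma 3.** *If (3) holds and $P,Q\ge k+1$, then $\mathrm{OPT}\le k$.*

*Proof.* For $0\le s\le k$, put
$$f_s=\lceil s/2\rceil,\quad g_s=\lfloor s/2\rfloor,\quad F_s=\sum_{0\le s'<s}f_{s'},\quad G_s=\sum_{0\le s'<s}g_{s'}.$$
Then $G_s\le F_s=f_sg_s$, and $F_k+G_k=k(k-1)/2\ge PQ/4$. Since $f_s\le P/2$ and $g_s\le Q/2$, we have
$$2F_s/P\le g_s,\qquad 2G_s/Q\le f_s. \tag{4}$$
We define a fractional solution on four types of cells.

*Center ($i,j\ge k$).* The horizontal mass is $G_k/(F_k+G_k)$. The horizontal load is at most $P/2$ times this mass, hence at most $2G_k/Q\le f_k$. Similarly, the vertical load is at most $2F_k/P\le g_k$.

*Top and bottom strips ($j<k\le i$).* The horizontal mass is $2f_j/P$. The horizontal load is at most $f_j$, and exactly $f_j$ leaves each end of the row of the strip. By (4), the vertical load is at most
$$\frac{2F_k}P+\sum_{s=j}^{k-1}\Big(1-\frac{2f_s}P\Big)=k-j+\frac{2F_j}P\le k-f_j.$$

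*Left and right strips ($i<k\le j$).* The vertical mass is $2g_i/Q$. The vertical load is at most $g_i$, and exactly $g_i$ leaves each end of the column of the strip. The horizontal load is at most $k-i+2G_i/Q\le k-g_i$.

*Corners ($i,j<k$).* Put $\sigma=i+j-k+1$. The point goes horizontally if $\sigma$ is even, and vertically otherwise. The earlier corner cells in its row have the values $\sigma+1,\dots,j$. Those in its column have the values $\sigma+1,\dots,i$. Its load is therefore
$$1+\big(f_j+\lfloor j/2\rfloor-\lfloor\sigma/2\rfloor\big)+\big(g_i+\lceil i/2\rceil-\lceil\sigma/2\rceil\big)=1+i+j-\sigma=k,$$
and its horizontal and vertical loads are integers.

Thus, at every cell, the horizontal and vertical loads are bounded by two integers with sum $k$. Lemma 1 preserves such a bound when only one direction contributes to it. Two opposite directions contribute only on a midline. There both come from the point of the cell itself, so their rounded sum is at most $1$, and it is $0$ if it was $0$ before. The bound is preserved in this case too. ∎

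**Lemma 4.** *If (3) holds, $P\ge1$ and $1\le Q\le k$, then $\mathrm{OPT}\le k$.*

*Proof.* By adding columns, we may assume $P\ge2(k-1)$. This preserves (3). Put $b=\lfloor Q/2\rfloor$. Number the rows on each side of the horizontal midline outward by $y=1,\dots,k+b$. If $Q$ is odd, there is also a middle row.

*Choosing horizontal points.* In the $P$ central columns, we mark cells that will escape horizontally, subject to two conditions:

- Each column has exactly $Q$ marks, at most $\lceil Q/2\rceil$ on each side of the horizontal midline, and none in the middle row.
- Each row numbered $y$ has at most $(k-y)_+$ marks going left and at most $(k-y)_+$ going right. A mark in the middle column may take either direction.

These are the constraints of a flow through columns, half-columns, cells of capacity $1$, and half-rows. Give each cell in a row numbered $y$ the value $Q(k-y)_+/(k(k-1))\le1$. Each half-column then has total $Q/2$, and by (3) each half-row has total at most $(k-y)_+$. So an integral marking exists.

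Choose a marking that minimizes the sum of $|x|\,y$ over all marks, where $|x|$ is the distance from the vertical midline. In each central column, send the top $k$ unmarked points up and the other $k$ down.

*Loads in the central columns.* Cells in the middle row have load $1$, and cells with $y\ge k$ have load at most $k$. Consider a cell $(x,y)$ with $y<k$, say in the upper half. Its horizontal load is at most $k-y$. Its vertical load is at most $y$, unless $Q$ is odd and column $x$ has $b+1$ upper marks, all above row $y$.

In this exceptional case the vertical load is $y+1\le k$. We claim that the horizontal load is $0$. Otherwise, the path of a mark $(x',y)$ with $|x'|<|x|$ passes through $(x,y)$. Column $x'$ has at most $b$ other upper marks. So there is an upper mark $(x,y')$, with $y'>y$, such that $(x',y')$ is unmarked.

Replace the marks $(x',y),(x,y')$ by $(x,y),(x',y')$, keeping their common direction. Both conditions still hold, and the sum falls by $(y'-y)(|x|-|x'|)>0$. This contradicts the choice of the marking.

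*The outer $k$ columns on each side.* A point in a row numbered $y$ goes vertically if $y\le i$, and horizontally otherwise. The vertical load is $\min(y,i)$. The horizontal load is at most
$$(k-y)_++(\min(y,k)-i)_+=k-\min(y,i).$$
In the middle row, the $k$ points on each side go horizontally. No vertical path meets them. ∎

**Theorem 2.** *For an integer $k\ge1$, the full $w\times h$ grid has $\mathrm{OPT}\le k$ if and only if $(w-2k)_+(h-2k)_+\le2k(k-1)$. For $w,h\ge2$, this gives*
$$\mathrm{OPT}=\left\lceil \frac{w+h-1-\sqrt{(w-1)^2+(h-1)^2-1}}{2}\right\rceil .$$
*The optimum is the same if paths may bend along the grid.*

*Proof.* The criterion and the last statement follow from Lemmas 2–4, after transposing the grid if necessary.

The expression under the ceiling is the smaller root of the quadratic $(w-2k)(h-2k)-2k(k-1)$. This quadratic is nonpositive at $k=\min(w,h)/2$, and the criterion holds trivially for larger $k$. So the criterion holds exactly from the smaller root onward. ∎

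**Corollary 1.** *Let $4$ divide $m$. The full $m\times m$ grid has minimum boundary density $m/4$, and every solution attaining it has density at least $m/2$. Its optimal density is $(1-1/\sqrt2)m+O(1)$.*

*Proof.* Applying Lemma 1 to the solution with all masses $1/4$ gives boundary density $m/4$. There are $m^2$ paths and $4m$ exits. So this value is minimum, and any solution attaining it uses each exit exactly $m/4$ times. A corner cell then lies on the paths of two exits. The last statement follows from Theorem 2. ∎

For $m=20$, the minimum boundary density is $5$ and the optimum is $7$. The matching algorithm of [1] returns density at least $10$. Along this family, its ratio is at least $1+1/\sqrt2-o(1)$.

## 5. Analysis of SEP on Random Inputs

We split the $m\times m$ grid into four quadrants and route each one away from the center. Paths from different quadrants do not meet. For the upper bound, it therefore suffices to route a random subset of $\{1,\dots,M\}^2$, where $M=\lceil m/2\rceil$, using only the directions right and up. Until Theorem 3, we assume that $M$ is large and $p\ge1/M$.

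We divide the capacity of each cell between its row and its column in advance. Routing then becomes a flow problem, whose small and large cuts we treat separately.

### 5.1. Dividing the Capacity

Put $t=\lfloor(\sqrt2-1)M\rfloor$ and $r=M-t$, so that $\sqrt2\,t\le r\le3t/2$. A *line* is a row or a column. It is *inner* if its index is at most $t$, and *outer* otherwise. The *depth* of a line with index $i$ is $d(i)=M+1-i$. Define
$$\theta(x,y)=\begin{cases}d(y)/(2t)&\text{if }x\le t<y,\\ 1-d(x)/(2t)&\text{if }y\le t<x,\\ 1/2&\text{otherwise.}\end{cases}$$
This is the horizontal mass in a fractional solution for the full quadrant. We have $\theta(y,x)=1-\theta(x,y)$, and $\theta(x,y)\ge1/4$ unless $x\le t<y$. Define
$$H(x,y)=\begin{cases}\sum_{x'\le x}\theta(x',y)+(M-x)/14&\text{if }y\le t,\\[2pt] d(y)/2+(x-t)_+/2&\text{if }y>t,\end{cases}\qquad V(x,y)=H(y,x).$$
On an outer row, $H(x,y)=\sum_{x'\le\max(x,t)}\theta(x',y)$.

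**Lemma 5.** *The function $H$ is nondecreasing in $x$. At every cell,*
$$H(x,y)\ge d(y)/14,\qquad \max(H,V)\ge M/14,\qquad H+V\le r+1.$$

*Proof.* On an inner row, $\theta\ge1/4$, so $H$ increases and is at least $M/14$. On an outer row, $H$ is nondecreasing and at least $d(y)/2$. If both lines through the cell are outer, then $H+V=r+1$. This proves everything except the last inequality on inner lines.

If both lines are inner, then $H+V\le t+r/7\le r$. By symmetry, the remaining case is $y\le t<x$, where $V=d(x)/2$. The function $H(x,y)+d(x)/2$ is convex for $t\le x\le M$, because $\theta(x,y)$ increases for $x>t$. Its values at the two ends are
$$\frac t2+\frac r{14}+\frac{r+1}2\qquad\text{and}\qquad \frac t2+r-\frac{r(r+1)}{4t}+\frac12.$$
Both are at most $r+1$, since $r\ge\sqrt2\,t$. ∎

A *cut* assigns a length $a_y\in\{0,\dots,M\}$ to each row and a length $b_x\in\{0,\dots,M\}$ to each column. Lines of positive length are *active*, and $N$ is their number. We require active outer lines to have length at least $t$. Put
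$$A=\{(x,y):x\le a_y\},\qquad B=\{(x,y):y\le b_x\},$$
$$\kappa=\sum_{a_y>0}H(a_y,y)+\sum_{b_x>0}V(x,b_x).$$

**Lemma 6.** *Let $K\ge0$. If every cut satisfies*
$$X(A\cap B)\le p\kappa+KN, \tag{5}$$
*then the quadrant can be routed with density at most $p(r+1)+2K+2$.*

*Proof.* Take the network of Lemma 1 for the directions right and up, with no lower bounds. Give the two arcs leaving a cell the capacities $\lceil pH+K\rceil$ and $\lceil pV+K\rceil$. Join a source to each point by a unit arc, and leave the arcs out of points uncapacitated.

Consider a set of arcs of finite capacity that separates the source from the sink. Give each line the length indicated by its last removed arc, or length $0$ if there is none. The source arc of every point outside $A\cap B$ must be removed.

Extending active outer lines to length $t$ changes neither $\kappa$ nor $N$, and it only enlarges $A\cap B$. So (5) shows that the removed capacity is at least the number of points. An integral maximum flow therefore routes all points, and Lemma 5 bounds its density. ∎

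### 5.2. Small Cuts

Fix $\epsilon=1/(28e^2)$.

**Lemma 7.** *There is a constant $K_0$ such that, with high probability, all cuts with $N\le\epsilon M$ satisfy (5) with $K=K_0$.*

*Proof.* Call an active line *heavy* if it contributes at least $M/14$ to $\kappa$, and let $N'$ be the number of heavy lines. Let $E$ be the set of crossings of two active lines of which at least one is heavy. Lemma 5 gives $A\cap B\subseteq E$, so we may assume $N'\ge1$.

Let $W$ be $MN'$ plus the sum of the depths of all active lines. Lemma 5 gives $W\le28\kappa$. Each depth belongs to only two lines, so $W\ge\max(M,N^2/4)$. Also,
$$|E|\le NN'\le\min(\epsilon W,N^2).$$

If (5) fails, then $X(E)\ge\tau$, where $\tau=pW/28+K_0N$. We have $ep|E|/\tau\le\min(1/e,\,28eN^2/W)$. By (1), for $K_0\ge3$,
$$\Pr[X(E)\ge\tau]\le(28eN^2/W)^{3N}e^{-(K_0-3)N}.$$

This event depends only on which lines are active and which are heavy. To count these choices for given $N$ and $W$, list the active lines with their depths, orientations and heaviness. The depths are positive integers with sum at most $W$. So the number of choices is at most
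$$\frac{4^N}{N!}\binom WN\le(4e^2W/N^2)^N.$$
For an absolute constant $c$, the total failure probability is at most
$$\sum_{N\ge1}(ce^{-K_0})^N\sum_{W\ge\max(M,N^2/4)}\Big(\frac{N^2}W\Big)^{2N}\le\sum_{N\ge1}(16ce^{-K_0})^NN^4\sum_{W\ge M}\frac1{W^2}.$$
This is $O(1/M)$ when $K_0$ is large enough. ∎

### 5.3. Large Cuts

We first show that a large cut has spare capacity unless $A$ and $B$ nearly coincide.

**Lemma 8.** *There is a constant $\eta\in(0,1)$ such that every cut with $N\ge\epsilon M$ satisfies $\kappa\ge|A\cap B|+\eta|A\triangle B|$.*

*Proof.* Put $s=\kappa-|A\cap B|$. By the definitions of $H$ and $V$,
$$s=\sum_{A\setminus B}\theta+\sum_{B\setminus A}(1-\theta)+\frac1{14}\sum_{\text{active inner lines}}(M-\text{length}). \tag{6}$$
Let $\delta>0$ be a sufficiently small constant. If $s\ge\delta M^2$, the claim holds for any $\eta\le\delta$. So assume $s<\delta M^2$.

Call an inner line *long* if its length is at least $t$. By (6), only $O(\delta M)$ active inner lines are not long. Let $\rho$ and $\gamma$ be the fractions of inner rows and inner columns that are active.

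A long row and an inactive inner column cross in a cell that contributes $1/2$ to (6). Hence $\rho(1-\gamma)=O(\delta)$, and likewise $\gamma(1-\rho)=O(\delta)$. So $\rho$ and $\gamma$ are either both $O(\delta)$ or both $1-O(\delta)$.

In the first case, at least $\epsilon M/2$ outer lines are active. An active outer row $y$ contributes at least $(1-\gamma)d(y)/2\ge d(y)/4$ through the inactive inner columns. The same holds for columns. The depths of these lines sum to at least $(\epsilon M/2)^2/4$. Thus $s\ge\epsilon^2M^2/64$, which is impossible for small $\delta$.

Therefore at least $t/2$ inner rows and at least $t/2$ inner columns are long. Every cell of $A\triangle B$ contributes at least $1/4$ to (6), except possibly cells of $B\setminus A$ in inner rows and cells of $A\setminus B$ in inner columns. We bound the exceptions in rows; columns are symmetric.

- An active inner row has at most $M-a_y$ exceptional cells, and it contributes $(M-a_y)/14$ to the last sum in (6).
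- An inactive inner row has at most $M$ exceptional cells. Its crossings with long columns contribute at least $t/4\ge M/12$.

Altogether, $|A\triangle B|\le(4+14+12)s$. Take $\eta=\min(\delta,1/30)$. ∎

If $A=B$, this set is a *staircase*: it is closed under moving left and down. Deviations on staircases are a classical subject in up-right matching [11]. The following simple chaining bound suffices here.

In Lemmas 9 and 10, we assume that $M$ is a power of two. This is harmless, because enlarging the random grid by a factor below $2$ only adds sets to those considered.

**Lemma 9.** *With high probability, all staircases $Y$ satisfy $\xi(Y)\le O(M+M\sqrt p\log M)$.*

*Proof.* For $0\le j\le\log_2M$, let $Y_j$ be the union of the aligned $2^j\times2^j$ blocks contained in $Y$. Put $Y_j=\emptyset$ for larger $j$. Then $\xi(Y)=\sum_j\xi(Y_j\setminus Y_{j+1})$.

There are at most $4^{M/2^j}$ choices for $Y_j$, and $Y_j$ determines $Y_{j+1}$. On each diagonal of blocks in direction $(1,1)$, at most one block is partly covered by $Y$. Hence $|Y_j\setminus Y_{j+1}|\le4M2^j$. By (2) and Jensen's inequality, for $0<\lambda\le1$,
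$$\mathbb E\max_Y\xi(Y_j\setminus Y_{j+1})\le\frac{M\ln4}{2^j\lambda}+4\lambda pM2^j.$$
With $\lambda=\min(1,2^{-j}/\sqrt p)$, this is $O(M2^{-j}+M\sqrt p)$. Summing over $j$ bounds the expectation of $\max_Y\xi(Y)$. Its variance is at most $pM^2$, so Chebyshev's inequality completes the proof. ∎

**Lemma 10.** *With high probability, all unions $A$ of row prefixes and all unions $B$ of column prefixes satisfy*
$$\xi(A\cap B)\le\eta p|A\triangle B|+O(M+M\sqrt p\log M).$$

*Proof.* Let $q\le M$ be the power of two with $1/p\le q<2/p$. Round all prefix lengths up to multiples of $q$. This does not decrease $X(A\cap B)$, and it changes $p|A\cap B|$ and $p|A\triangle B|$ by $O(M)$. So we may assume that all lengths are multiples of $q$. Put $\Delta=|A\triangle B|$.

We compare $A\cap B$ with a staircase $Y$. The length of row $y$ of $Y$ is the number of cells of $B$ in row $y$, rounded down to a multiple of $q$. These lengths are nonincreasing, and they are constant on aligned groups of $q$ rows. So $Y$ is a staircase whose column lengths are also multiples of $q$.

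Comparing row by row gives $|A\triangle Y|\le\Delta+qM$. Therefore $|B\triangle Y|\le2\Delta+qM$.

Let $z\in\mathbb Z^{2M}$ record, in units of $q$, the differences between the row lengths of $A$ and $Y$, and between the column lengths of $B$ and $Y$. The pair $(Y,z)$ determines $(A,B)$, and
$$\|z\|_1\le3p\Delta+2M,\qquad |(A\cap B)\triangle Y|\le q\|z\|_1.$$

Put $D=\xi(A\cap B)-\xi(Y)$ and $\lambda=\eta/9$. By (2), $\mathbb E\,e^{\lambda D}\le e^{2\lambda^2\|z\|_1}$. Summing over all pairs $(Y,z)$ that arise,
$$\mathbb E\sum_{(Y,z)}e^{\lambda D-3\lambda^2\|z\|_1}\le4^M\Big(\sum_{u\in\mathbb Z}e^{-\lambda^2|u|}\Big)^{2M}\le(36/\lambda^4)^M.$$
By Markov's inequality, with probability at least $1-e^{-M}$, every pair satisfies
$$D\le3\lambda\|z\|_1+O(M)\le\eta p\Delta+O(M).$$
Adding the bound of Lemma 9 for $\xi(Y)$ proves the claim. ∎

### 5.4. The Optimal Density

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $p=p(m)\in[0,1]$, and let each point of the $m\times m$ grid be present independently with probability $p$. Then, with high probability,*
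$$\Big|\,\mathrm{OPT}-\Big(1-\frac1{\sqrt2}\Big)pm\,\Big|\le C\,(1+\sqrt p\log m).$$

*Proof.* For the upper bound, we may assume $p\ge1/M$. Indeed, adding points does not decrease the optimum, and the bound for $p=1/M$ is $O(1)$.

Let $K=C'(1+\sqrt p\log M)$ for a large constant $C'$. Lemma 7 gives (5) for all cuts with $N\le\epsilon M$. For the other cuts, Lemmas 10 and 8 give
$$X(A\cap B)\le p|A\cap B|+\eta p|A\triangle B|+O(M+M\sqrt p\log M)\le p\kappa+KN.$$
So, with high probability, Lemma 6 applies to all four quadrants. The upper bound follows because $r=(1-1/\sqrt2)m+O(1)$.

For the lower bound, take the octagon of Lemma 2 with $k=\lceil(1-1/\sqrt2)m\rceil$. Then $P=Q=\sqrt2\,k+O(1)$, so $|O|/|\Gamma|=k+O(1)$ and $|\Gamma|=\Theta(m)$. By Chebyshev's inequality, $X(O)\ge p|O|-m\sqrt p\log m$ with high probability. Every solution has density at least $X(O)/|\Gamma|$. ∎

## 6. Conclusions

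An octagonal cut determines the optimal escape density of full grids exactly. It determines that of random square grids up to an additive constant when $p\le1/\log^2m$. Minimizing the boundary density can miss the optimum by a factor approaching $1+1/\sqrt2$, while Algorithm 1 is always within one of it.

For $1/\log^2m<p<1$, we prove only the error $O(\sqrt p\log m)$. In the upper bound, this term comes from Lemma 9. Dividing the capacity after seeing the input might remove it, and we leave this open.
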